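# Robust k-DNF Learning below the Greedy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive belief merging handles inconsistent data by selecting the k-DNF concepts nearest to the training set. Koriche and Quinqueton approximate the optimal distance within a factor of about $\ln m$, where $m$ is the number of positive examples. General set cover methods lower this factor to $\ln m-\ln\ln m+O(1)$. We give a randomized polynomial-time algorithm with ratio $\ln m-1.002\ln\ln m+O(1)$. It is bidirectional, and its ratio depends neither on $k$ nor on the number of variables. The same ratio holds for every weighted set cover instance with $m$ elements. To our knowledge, this is the first improvement of the coefficient of $\ln\ln m$ in Slavík's bound, even for unit costs.

## 1 Introduction

A concept learner must often work with examples that no formula of its language can separate. The version space of Mitchell [1] is then empty. Koriche and Quinqueton [2] replace it by the set of concepts at minimum total distance from the examples. For k-DNF, they represent these concepts by weighted covers. Their main algorithmic result (Theorem 2 of [2]) states that a greedy method finds a cover of weight at most $(w^*+1)\ln m$, where $w^*$ is the optimal weight and $m$ is the number of positive examples. The same objective is now used in rule learning under the name of *Hamming loss* [3].

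Better guarantees follow from work on set cover. Chvátal [4] proved that the greedy ratio is at most $1+\ln m$. For unit costs, Slavík [5] showed that it equals $\ln m-\ln\ln m+\Theta(1)$. For arbitrary costs, Cygan, Kowalik and Wykurz [6] obtain ratio $\ln r+O(1)$ by solving residual instances with about $m/r$ elements exactly. The choice $r=m/\ln m$ again gives $\ln m-\ln\ln m+O(1)$ in polynomial time. This is the best earlier bound in terms of $m$ that we know.

Another group of results concerns sets of size at most $\Delta$. Hassin and Levin [7], and then Gupta, Lee and Li [8], improve the harmonic ratio $H_\Delta$ for weighted instances, but by amounts that vanish as $\Delta$ grows. On the negative side, Feige [9] and Dinur and Steurer [10] show that the coefficient of $\ln m$ cannot be lowered, the latter assuming only $\mathrm P\ne\mathrm{NP}$. A note of Harris [11] argues that, under the Exponential Time Hypothesis, only $O(\ln\ln m)$ can be saved. This leaves the coefficient of $\ln\ln m$ open.

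We show that the greedy coefficient can be beaten. Our algorithm finds a cover of weight at most

$$(\ln m-1.002\ln\ln m+O(1))\,w^*.$$

The argument distinguishes two cases. If small random samples of the uncovered examples are hard to cover, then a few guessed examples reveal useful information about the optimal sets. If the samples are easy to cover, then a look-ahead potential carries this advantage to the end of the covering process.

Section 2 reduces merging to covering and defines the two cases. Section 3 introduces the potential and proves that it can be lowered at almost no loss. Section 4 presents the algorithm and its guarantee.

Several tools are borrowed: the hybrid argument of Yao [12], a concentration inequality of Boucheron, Lugosi and Massart [13], and rounding by conditional expectations [14]. Guessing sets of the optimum is a standard device (see [15]), and potentials other than the cost guide the search in [8]. A different alternative between learning and covering appears in the online algorithm of Gupta, Kehne and Levin [16].

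## 2 Inductive Belief Merging

We first recall the framework of [2], and then pass to the covering problem on which the algorithm works.

### 2.1 Preliminaries

A *k-term* is a conjunction of at most $k\ge1$ literals over $n$ variables, and a *concept* is a set of k-terms. A training set $E$ consists of positive examples $E_p$ and negative examples $E_n$, with $m=|E_p|$. Let $w(t,E_n)$ be the number of negative examples that satisfy the term $t$. The merging distance of a concept $\varphi$ is

$$d(\varphi,E)=\sum_{t\in\varphi}w(t,E_n)+|\{e\in E_p: e\text{ satisfies no term of }\varphi\}|.$$

A *cover* of $E$ is a list $\pi$ of distinct k-terms such that each positive example satisfies one of them. Let $w(t,\pi,E_p)$ count the positive examples whose first satisfied term in $\pi$ is $t$. The weight of $\pi$ is

$$w(\pi,E)=\sum_t\min\big(w(t,E_n),w(t,\pi,E_p)\big),$$

and $w^*$ is the least weight of a cover. The specific and general concepts of $\pi$ are

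$$S_\pi=\{t:w(t,E_n)<w(t,\pi,E_p)\},\qquad G_\pi=\{t:w(t,E_n)\le w(t,\pi,E_p)\}.$$

(The inequality for $S_\pi$ is printed in reverse in [2]. We follow Example 2 of that paper.)

### 2.2 Merging via Covering

Associate with $E$ a weighted set cover instance on $E_p$. Each term $t$ gives the set of positive examples satisfying it, at cost $w(t,E_n)$. Each singleton is also available at cost 1.

**Lemma 1.** *The optimum of this instance equals $w^*$ and $\min_\varphi d(\varphi,E)$. A set cover of cost $c$ yields in polynomial time a cover $\pi$ such that $d(\varphi,E)\le w(\pi,E)\le c$ whenever $S_\pi\subseteq\varphi\subseteq G_\pi$.*

*Proof.* List the terms of the set cover, and append terms until every positive example satisfies one. A term of the first kind contributes at most its cost to $w(\pi,E)$. The appended terms contribute at most the number of singletons used. Thus $w(\pi,E)\le c$. For any cover $\pi$ and any $\varphi$ between $S_\pi$ and $G_\pi$,

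$$d(\varphi,E)\le\sum_{t\in\varphi}w(t,E_n)+\sum_{t\notin\varphi}w(t,\pi,E_p)=w(\pi,E).$$

Finally, every $\varphi$, completed by singletons, gives a set cover of cost $d(\varphi,E)$. So the three optima agree. ∎

Conversely, the case $k=1$ already contains unit-cost set cover. Merge elements that lie in the same sets, and add empty sets until there are at least $m+2$ sets. Use one variable per set, the incidence vectors as positive examples, and the unit vectors as negative examples. Positive literals then cost 1, and all other terms cost more than $m$. Hence any ratio in terms of $m$ for merging is also a ratio for unit-cost set cover.

From now on we consider an arbitrary family of sets $S$ with costs $c_S$, on at most $m$ elements. We assume that $m$ exceeds a suitable absolute constant, and all implied constants are absolute. Put

$$B=\ln m,\qquad W=\frac{2\ln B}{B},\qquad h=\lfloor B^{1/400}\rfloor,\qquad s=h^{11}.$$

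Then $2\ln B\le h$, $sW\le1$ and $2^s\le h^s\le m$. An instance is *normal* if all costs lie in $(1/m,W]$ and some set cover $\mathcal O$ has cost at most 1. Until Theorem 2, the instance is assumed normal.

An element is *cheap* if it lies in a set of cost at most $W/h$. Let $T=(x_1,\dots,x_s)$ be a tuple of elements, with repetitions allowed. An index set $I$ is *scattered* if no $x_i$ with $i\in I$ is cheap, and every set contains $x_i$ for fewer than $h$ indices $i\in I$. Let $\alpha(T)$ be the largest size of a scattered index set. It can be computed by enumerating the $2^s$ index sets. Subsets of scattered sets are scattered, so changing one entry of $T$ changes $\alpha(T)$ by at most 1.

A nonempty set $X$ of elements is *compressible* if $\mathbb E\,\alpha(T)\le s/h$ for $T$ uniform in $X^s$.

For a vector $z$ indexed by the sets, write $z(x)=\sum_{S\ni x}z_S$. For a probability measure $\nu$ on $X$, write $\nu(f)$ for the mean of $f$, and put $\langle f,g\rangle=\nu(fg)$, $\|f\|^2=\nu(f^2)$ and $\|f\|_1=\nu(|f|)$.

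## 3 A Descent Theorem

The potential counts tuples of uncovered elements and discounts those that are easy to cover. For a nonnegative vector $p$ on the elements, with sum $|p|$, define

$$\omega(T)=h^{\alpha(T)-s},\qquad F(p)=W\Big(\sum_T\omega(T)\prod_{i=1}^sp(x_i)\Big)^{1/s}.$$

Since $h^{-s}\le\omega\le1$, we have

$$W|p|/h\le F(p)\le W|p|.\tag{1}$$

A *plan* is a vector $z\ge0$ indexed by the sets. The *potential* of $X$ is

$$\Phi(X)=\min_{z\ge0}\ \Big[c\cdot z+F\big(1_Xe^{-z(\cdot)}\big)\Big].$$

It is monotone in $X$, and $\Phi(\varnothing)=0$. For nonempty $X$, the second summand is the exponential of a convex log-sum-exp function. The objective is therefore convex, and the minimum exists because costs are positive.

For each nonempty $X$, fix an optimal plan $z$, and put $p=1_Xe^{-z(\cdot)}$ and $Y=F(p)$. Let $\rho$ be the distribution on $X^s$ proportional to $\omega(T)\prod_i p(x_i)$. It is symmetric in the entries. Let $\nu$ be the law of one entry. The derivative of the objective in $z_S$ is $c_S-Y\nu(S)$, so

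$$Y\nu(S)\le c_S,\quad\text{with equality if }z_S>0.\tag{2}$$

Summing over $\mathcal O$ gives $Y\le1$. We call $X$ *terminal* if $X=\varnothing$, or $z=0$, or $Y\le1/h$.

For $u:X\to[-1,\infty)$, define $R(u)$ by

$$F(p(1+u))=Y\big(1+\nu(u)+R(u)\big).$$

**Lemma 2.** *Let $\kappa=h^{16}$. Then $R(u)\le\kappa\min(\|u\|_1,\|u\|_1^2)$. Moreover, there is a kernel $K$ with $|K(x,x')|\le\kappa$ such that, whenever $\kappa\|u\|_1\le1$,*

$$R(u)=K[u]+O(\kappa^2\|u\|_1^3),\qquad K[u]=\sum_{x,x'}K(x,x')u(x)u(x')\nu(x)\nu(x').$$

*Proof.* Let $\bar p=p/|p|$. Changing one entry changes $\omega$ by a factor of at most $h$. So under $\rho$, the law of an entry given all the others has density in $[1/h,h]$ with respect to $\bar p$. By averaging, this also holds given any subset of the others. Writing $\rho_r$ for the law of $r$ entries, we get

$$\bar p/h\le\nu\le h\bar p,\qquad \rho_r\le h^{2r}\nu^{\otimes r}.\tag{3}$$

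Now $F(p(1+u))/Y=(1+\delta)^{1/s}$, where

$$\delta=\sum_{r=1}^s\binom sr\,\mathbb E_{\rho_r}\prod_{i=1}^ru(x_i).$$

The first term is $s\nu(u)$. By (3), the $r$-th term has absolute value at most $\binom sr(h^2\|u\|_1)^r\le t^r/r!$, where $t=sh^2\|u\|_1$.

It follows that $(1+\delta)^{1/s}\le1+h^2\|u\|_1$, and so $R(u)\le2h^2\|u\|_1$. If $t>1$, this is at most $2h^{15}\|u\|_1^2$. If $t\le1$, concavity of the $s$-th root gives $R(u)\le(e^t-1-t)/s\le h^{15}\|u\|_1^2$. This proves the first claim.

If $\kappa\|u\|_1\le1$, then $t\le1/2$, and Taylor expansion of the root gives

$$R(u)=\frac{s-1}2\Big(\mathbb E_{\rho_2}u(x_1)u(x_2)-\nu(u)^2\Big)+O(t^3/s).$$

Take $K=\frac{s-1}2(\rho_2/\nu^{\otimes2}-1)$. Then $|K|\le sh^4\le\kappa$ by (3), and $t^3/s\le\kappa^2\|u\|_1^3$. ∎

Because $F$ is not linear, buying a set may lower the potential by less than its cost. The next theorem shows that a large plan can be adjusted to cancel almost all of this loss.

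**Theorem 1.** *If $X$ is not terminal, some set $A$ meeting $X$ satisfies*

$$\Phi(X)-\Phi(X\setminus A)\ge(1-h^{18}/B)\,c_A.$$

*If in addition $\Phi(X)\ge1+B/h^{18}$, some set $A$ meeting $X$ satisfies*

$$\Phi(X)-\Phi(X\setminus A)\ge(1-1/B)\,c_A.$$

*Proof.* Put $a=1/B$ and $P=h^{20}\le a^{-1/20}$. Throughout, $A$ and $S$ range over the support of $z$, which is nonempty. By (2) and $Y>1/h$,

$$0<\nu(S)=c_S/Y\le hW\le h^2a.$$

Define the loss $D_A=(\Phi(X\setminus A)-\Phi(X)+c_A)/Y$. The two claims ask for $D_A\le h^{18}a\,\nu(A)$ and $D_A\le a\,\nu(A)$, respectively.

Call a vector $\theta$ *admissible* if $|\theta|\le z/2$ in every coordinate. For such a vector, put

$$f(x)=\theta(x),\qquad\psi=\nu(e^f-1-f),\qquad u=e^f(1-1_A)-1.$$

Use the plan $z-\theta$ for $X\setminus A$. Its cost is $c\cdot z-Y\nu(f)$ by (2), and the argument of $F$ becomes $p(1+u)$. Therefore

$$D_A\le\nu(A)-\nu(f)+\nu(u)+R(u)\le\psi-\langle f,1_A\rangle+R(u).\tag{4}$$

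Taking $\theta=0$ gives $D_A\le\kappa\nu(A)^2\le h^{18}a\,\nu(A)$, which is the first claim.

For the second claim, suppose that $D_A>a\,\nu(A)$ for every $A$. The bound just obtained forces $\nu(A)>a/\kappa$. Hence

$$D_A>a^2/P\quad\text{for every }A.\tag{5}$$

Since $Y\le1$, we have $c\cdot z\ge B/h^{18}$. So $|z|=\sum_Sz_S\ge B/(h^{18}W)\ge1/(Pa^2)$. Below, $\mathbb E_S$ and $\mathbb E_A$ refer to the distribution $z/|z|$.

Elements with large $z(x)$ are negligible. Indeed, (1) gives $|p|\ge1/(hW)\ge h$, so $\nu(x)\le e^{-z(x)}$ by (3). Consequently

$$\sum_{x:\,z(x)>10B}\nu(x)\,z(x)\,e^{z(x)/2}\le m\cdot10B\,m^{-5}\le m^{-3}.\tag{6}$$

We now contradict (5) in three steps.

*Step 1: replacing $1_A$ by a function of small norm.* For admissible $\theta$, let $y=e^{f/2}-1$, so that $e^f-1=2y+y^2$. The inequality $e^t\ge1+t$, at $t=f/2$ and $t=-f/2$, gives

$$y^2\le e^f-1-f,\qquad y^2\le fe^f-e^f+1.\tag{7}$$

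Thus $\|u\|_1\le\nu(A)+2\sqrt\psi+\psi$. Apply the quadratic bound of Lemma 2 if $\psi\le1$, and the linear bound otherwise. In both cases $R(u)\le\kappa(2\nu(A)^2+18\psi)$. With $\Lambda=19\kappa\le P$, inequality (4) yields

$$D_A\le2\kappa\nu(A)^2-J(\theta),\qquad J(\theta)=\langle f,1_A\rangle-\Lambda\psi.$$

Let $\theta$ maximize $J$ over the admissible box. Since $D_A>0$, we have $J(\theta)\le2Pa^2$.

The partial derivatives of $J$ at this point are $\partial_S=\langle1_A-\Lambda(e^f-1),1_S\rangle$. Optimality on the box implies $\theta_S\partial_S=z_S|\partial_S|/2$. Summing over $S$ and using (7),

$$J(\theta)=\tfrac12\sum_Sz_S|\partial_S|+\Lambda\nu(fe^f-e^f+1)\ge\tfrac12|z|\,\mathbb E_S|\partial_S|+\Lambda\|y\|^2.$$

Both summands on the right are therefore $O(Pa^2)$. Put $b_A=2\Lambda y$. Then

$$\|b_A\|=O(Pa),\qquad\langle1_A-b_A,1_S\rangle=\partial_S+\Lambda\langle y^2,1_S\rangle.$$

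We bound the mean square of each term of this last sum by its maximum times its mean absolute value.

- For the first term, $|\partial_S|\le\nu(A)+\|b_A\|+\Lambda\|y\|^2=O(Pa)$, and $\mathbb E_S|\partial_S|=O(P^2a^4)$.
- The second term lies between 0 and $2Pa^2$. Since $y(x)^2\le e^{z(x)/2}$, inequality (6) bounds its mean by
$$\frac{\Lambda\,\nu(z(\cdot)y^2)}{|z|}\le\frac{10B\Lambda\|y\|^2+\Lambda m^{-3}}{|z|}=O(P^2a^3).$$

Define a positive semidefinite operator on $L^2(\nu)$ by $Qg=\mathbb E_S\langle g,1_S\rangle1_S$, and put $\|g\|_Q^2=\langle g,Qg\rangle=\mathbb E_S\langle g,1_S\rangle^2$. We have shown that, for every $A$,

$$\|1_A-b_A\|_Q^2=O(P^3a^5).\tag{8}$$

*Step 2: cancelling the large eigenvalues.* Let $\Pi$ be the orthogonal projection onto the eigenspaces of $Q$ with eigenvalue at least $a^{7/3}$. By (8),

$$\|\Pi(1_A-b_A)\|=O(P^{3/2}a^{4/3}).\tag{9}$$

We apply (4) again, now with $f=\Pi b_A$. To see that this is allowed, write $f=Qg$ with $\|g\|\le a^{-7/3}\|b_A\|=O(Pa^{-4/3})$. Then $f(x)=\theta(x)$ for $\theta_S=z_S\langle g,1_S\rangle/|z|$, and

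$$|\theta_S|/z_S\le\|g\|\sqrt{\nu(S)}/|z|=O(P^{5/2}a^{7/6})=o(a).$$

So $\theta$ is admissible, and $|f(x)|\le1$ wherever $z(x)\le10B$. With (6), this gives $\psi\le\|f\|^2+m^{-3}=O(P^2a^2)$. By (9),

$$\psi-\langle f,1_A\rangle\le\langle f,\Pi(b_A-1_A)\rangle+m^{-3}=O(P^{5/2}a^{7/3}).\tag{10}$$

Let $r_A=1_A-\Pi1_A$. Then

$$u+r_A=\Pi(b_A-1_A)+(e^f-1-f)-(e^f-1)1_A.$$

The last two terms have $L^1$ norms at most $\psi$ and $\|f\|\sqrt{\nu(A)}+\psi$. Hence $\|u+r_A\|_1=O(P^{3/2}a^{4/3})$. Also $\|u\|_1\le\nu(A)+\|f\|+\psi=O(Pa)$, and so $\|r_A\|_1=O(Pa)$. It follows that

$$|K[u]-K[r_A]|\le\kappa\|u+r_A\|_1(\|u\|_1+\|r_A\|_1)=O(P^{7/2}a^{7/3}).$$

Since $\kappa\|u\|_1=o(1)$, Lemma 2, (4) and (10) give

$$D_A\le K[r_A]+O(P^{7/2}a^{7/3}+P^5a^3).\tag{11}$$

*Step 3: averaging over the small eigenvalues.* Split $r_A=(\mathrm{Id}-\Pi)b_A+(\mathrm{Id}-\Pi)(1_A-b_A)$. By the choice of $\Pi$ and (8),

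$$\|r_A\|_Q^2\le2a^{7/3}\|b_A\|^2+2\|1_A-b_A\|_Q^2=O(P^2a^{13/3}).$$

Note that $\langle r_A,r_S\rangle=\langle r_A,1_S\rangle$. So the function $(x,x')\mapsto\mathbb E_A\,r_A(x)r_A(x')$ has squared norm

$$\mathbb E_A\mathbb E_S\langle r_A,r_S\rangle^2=\mathbb E_A\|r_A\|_Q^2=O(P^2a^{13/3})$$

in $L^2(\nu^{\otimes2})$. As $|K|\le P$, the Cauchy–Schwarz inequality gives $\mathbb E_AK[r_A]=O(P^2a^{13/6})$. Averaging (11) and using $P\le a^{-1/20}$, we obtain

$$\mathbb E_AD_A\le\frac{a^2}P\cdot O\big(P^3a^{1/6}+P^{9/2}a^{1/3}+P^6a\big)=\frac{a^2}P\cdot O(a^{1/60}).$$

This contradicts (5) for large $m$. ∎

## 4 An Approximation Algorithm

Three lemmas prepare the algorithm. The first shows that the descent starts low on a compressible set and ends cheaply on a terminal one.

**Lemma 3.** *(i) If $X$ is compressible, then $\Phi(X)\le1+\max(0,\ln(eW|X|/h))$.*

*(ii) A polynomial-time procedure* Finish *covers any $X$, at cost at most $\Phi(X)+3$ when $X$ is terminal.*

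*Proof.* (i) We use the inequality for configuration functions from [13]. If $\alpha$ is the length of a longest subsequence with a given hereditary property in a sequence of independent variables, then $\mathbb E e^{\lambda\alpha}\le\exp((e^\lambda-1)\mathbb E\alpha)$ for all $\lambda\ge0$. With $e^\lambda=h$, this gives $\mathbb E\,\omega(T)\le(e/h)^s$ for uniform $T\in X^s$. Thus $F(1_X)\le eW|X|/h$.

Let $t=\max(0,\ln(eW|X|/h))$, and take the plan that puts $t$ on each set of $\mathcal O$. It costs at most $t$ and leaves an $F$-term of at most 1.

(ii) Finish returns the cheaper of two covers.

For the first, minimize the convex function $c\cdot z+W\sum_{x\in X}e^{-z(x)}$ over $z\ge0$, to within 1. Take each set independently with probability $\min(1,z_S)$, and then one set for each element left. The expected cost is at most the value of the function, and conditional expectations give a cover meeting this bound. If $Y\le1/h$, the minimum is at most $\Phi(X)+hY\le\Phi(X)+1$ by (1).

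For the second, buy a cheapest set for each cheap element of $X$. Next, buy sets containing at least $h$ uncovered elements of $X$ as long as there are any. Finally, buy one set for each element of the remainder $X'$.

Suppose that the optimal plan is 0, so that $F(1_X)=Y\le1$. By (1), the first two stages cost at most $W|X|/h\le1$. Every tuple of distinct elements of $X'$ has $\omega=1$. Hence $W(|X'|-s)\le F(1_X)\le1$, and the last stage costs at most $1+sW\le2$. ∎

**Lemma 4.** *$\Phi(X)$ can be estimated within $m^{-3}$ in randomized polynomial time, with exponentially small failure probability.*

*Proof.* An optimal plan has $c\cdot z\le F(1_X)\le m$, so all its coordinates lie in $[0,m^2]$. For any plan in this box, define $p$ and $\nu$ as before, and draw the entries of $T$ independently from $p/|p|$. Then

$$F(p)=W|p|\,(\mathbb E\,\omega(T))^{1/s},\qquad\nu(S)=\mathbb E[\omega(T)1_S(x_1)]\,/\,\mathbb E\,\omega(T).$$

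Since $1/m\le\omega\le1$, sampling estimates the objective and its gradient to any inverse-polynomial accuracy, by Hoeffding's inequality. The objective is convex, and both its gradient and the diameter of the box are polynomially bounded. So polynomially many steps of projected gradient descent suffice. A gradient error of norm $\varepsilon$ adds at most $\varepsilon$ times the diameter to the usual bound for the average iterate. ∎

It remains to treat sets that are not compressible. Here we use the fact that $\mathcal O$ is an integral cover.

**Lemma 5.** *A randomized polynomial-time procedure* Guess*, given a nonempty $X$, either fails or returns a family $\mathcal C$ with*

$$c(\mathcal C)+e\,\frac{|X\setminus\bigcup\mathcal C|}{|X|}\le2-4W.\tag{12}$$

*If $X$ is not compressible, it fails with probability at most $m^{-3}$.*

*Proof.* In this proof, $\nu$ is uniform on $X$. Put $j=8h^2$ and $N=\lfloor B/(3j\ln B)\rfloor$, so that $1/(2j)\le NW\le1$. The procedure checks (12) before returning, so we may assume that $X$ is not compressible.

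*Predictors.* Let $T$ be uniform in $X^s$, and let $I$ be uniform among its largest scattered index sets. Let $q_r(x_1,\dots,x_r)$ be the probability that $1\in I$ given the first $r$ entries. By symmetry, $\nu(q_1)=\mathbb E\,\alpha(T)/s>1/h$. Moreover $q_1$ vanishes on cheap elements.

A *hint* is a tuple $(x_1,\dots,x_r)$ with $1\le r<j$. Its *predictor* is

$$g(x)=q_r(x_1,\dots,x_r)-q_{r+1}(x_1,\dots,x_r,x).$$

Given the hint, the variables $g(x_{r+1}),\dots,g(x_s)$ are independent and centered. By symmetry, each has covariance $-\|g\|^2$ with the indicator of $1\in I$. Bessel's inequality gives

$$(s-r)\|g\|^2\le1/4.\tag{13}$$

*Useful parts.* Partition $X$ by assigning each element to a set of $\mathcal O$ that contains it. The *mass* of a part $Z$ is $M(Z)=\langle q_1,1_Z\rangle$. Parts of positive mass belong to sets of cost above $W/h$, so there are at most $h/W$ of them. Call $Z$ *useful* if

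$$M(Z)\ge\nu(Z)/(4h)\quad\text{and}\quad M(Z)\ge W/(4h^2).$$

The other parts have total mass at most $1/(2h)$, so the useful ones have total mass at least $1/(2h)$. Let $Z_1,\dots,Z_N$ be the useful parts of largest mass, padded with empty parts if necessary. Then

$$\sum_iM(Z_i)\ge NW/(2h^2).\tag{14}$$

*Guessing hints.* Fix a useful part $Z$, and let $\bar q_r$ be the mean of $q_r$ on $Z^r$. Then $\bar q_1=M(Z)/\nu(Z)\ge1/(4h)$. If the first $j$ entries lie in $Z$, fewer than $h$ of their indices belong to $I$. By symmetry, $\bar q_j\le h/j\le\bar q_1/2$. Hence $\bar q_r-\bar q_{r+1}\ge\bar q_1/(2j)$ for some $r<j$.

For a hint uniform in $Z^r$, the mean of $g$ on $Z$ is at most 1 and has expectation $\bar q_r-\bar q_{r+1}$. So, with probability at least $\bar q_1/(4j)$, this mean is at least $\bar q_1/(4j)$. In other words,

$$\langle g,1_Z\rangle\ge M(Z)/(4j).\tag{15}$$

Now draw the length $r$ uniformly, and draw the hint uniformly from $X^r$. Since $\nu(Z)\ge M(Z)\ge B^{-2}$, inequality (15) holds with probability at least $B^{-2j}/(16hj^2)\ge B^{-3j}$.

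A *trial* draws $N$ independent hints in this way. With probability at least $B^{-3jN}\ge1/m$, the $i$-th hint satisfies (15) for $Z_i$, for every $i$. The trial then computes by sampling functions $g_1,\dots,g_N$ that are pointwise within $1/m$ of the predictors, with probability at least $1/2$. If both events occur, (13)–(15) give

$$\|g_i\|^2\le1/s,\qquad\sum_i\langle g_i,1_{Z_i}\rangle\ge NW/(9jh^2).\tag{16}$$

*Rounding.* The trial next maximizes $\sum_i\langle g_i,v_i\rangle$ over nonnegative variables $z_S$, $\xi_{i,S}$ and $v_i(x)$. The constraints, for all $i\le N$ and $x\in X$, are

$$c\cdot\Big(z+\sum_i\xi_i\Big)\le1,\qquad z(x)+\sum_i\xi_i(x)\ge1,\qquad\sum_S\xi_{i,S}\le1,$$

$$v_i(x)\le\xi_i(x),\qquad\sum_iv_i(x)\le1.$$

One feasible solution has $v_i=1_{Z_i}$. It puts unit weight in $\xi_i$ on the set of $\mathcal O$ that owns $Z_i$ (with $\xi_i=0$ for a padded part), and unit weight in $z$ on the other sets of $\mathcal O$. By (16) and Cauchy–Schwarz, an optimal solution therefore satisfies

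$$\sum_i\|v_i\|^2\ge\frac sN\Big(\frac{NW}{9jh^2}\Big)^2\ge\frac{sW}{162j^3h^4}=\Omega(hW)\ge20W.$$

For each $i$, choose at most one set, with probabilities $\xi_{i,S}$. Also take each $S$ with probability $\min(1,z_S)$. All choices are independent, and the expected cost is at most 1. Since $1-t\le e^{-t-t^2/2}$ on $[0,1]$, an element $x$ stays uncovered with probability at most

$$e^{-z(x)}\prod_i(1-\xi_i(x))\le e^{-1-\frac12\sum_iv_i(x)^2}\le e^{-1}\Big(1-\tfrac14\sum_iv_i(x)^2\Big).$$

The last step uses $\sum_iv_i(x)^2\le1$. So the left side of (12) has expectation at most $2-5W$, and conditional expectations produce a family satisfying (12).

A trial thus succeeds with probability at least $1/(2m)$. Guess runs $m^2$ trials. ∎

Figure 1 assembles these procedures. "Greedy" refers to the algorithm of [4], which covers $\ell\ge1$ elements within a factor $1+\ln\ell$ of the optimum.

> **Input:** A training set $E$ and an integer $k\ge1$.
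> **Output:** A cover $\pi$, with its concepts $S_\pi$ and $G_\pi$.
>
> 1. Build the instance of Lemma 1. Record the greedy cover, of cost $\gamma$. For each set, record that set together with a greedy cover of the rest. If $\gamma=0$ or $m$ is below the constant of Section 2.2, go to step 3.
> 2. For each $\tau=\gamma(1+1/B)^{-i}\ge\gamma/(1+B)$, with $i=0,1,\dots$, start afresh with all costs divided by $\tau$:
>    - (a) For each element lying in a set of cost at most $1/m$, buy one such set. Discard all sets with cost outside $(1/m,W]$. Let $X$ denote the elements currently uncovered. Skip this $\tau$ if the remaining sets cannot cover $X$.
>    - (b) Call Guess$(X)$ and buy its output, up to $\lceil B/4\rceil$ times, stopping at a failure or when $X=\varnothing$. Record the purchases together with a greedy cover of $X$.
>    - (c) Record the purchases together with Finish$(X)$. If $X\ne\varnothing$, buy the set $A$ meeting $X$ that maximizes $(\Phi(X)-\Phi(X\setminus A))/c_A$, as estimated by Lemma 4, and repeat (c).
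> 3. Convert the cheapest recorded set cover into $\pi$ by Lemma 1.

**Figure 1:** LookAheadMerge$(E,k)$

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $k$ and every training set with $m\ge3$ positive examples,* LookAheadMerge *returns, with probability at least $1-1/m$, a cover $\pi$ such that*

$$d(\varphi,E)\le w(\pi,E)\le(\ln m-1.002\ln\ln m+C)\,w^*\quad\text{whenever }S_\pi\subseteq\varphi\subseteq G_\pi.$$

*Its running time is polynomial in $|E|$ and the number of k-terms. Run on an arbitrary weighted set cover instance with $m$ elements, it achieves the same ratio in polynomial time.*

*Proof.* There are $O(B\ln B)$ values of $\tau$. For each, step (c) makes at most $m$ purchases. The subroutines run in polynomial time whether or not a cover of cost 1 exists, with an infeasible program counted as a failed trial. This gives the time bound.

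By Lemma 1, it suffices to bound the cheapest recorded set cover. The greedy cover handles $\gamma=0$ and bounded $m$. Otherwise the optimum lies in $[\gamma/(1+B),\gamma]$, so some $\tau$ satisfies $\mathrm{OPT}\le\tau\le(1+1/B)\mathrm{OPT}$. Measure costs in units of this $\tau$. We show that some recorded cover costs at most

$$B-\ln B-\ln h+\ln\ln B+O(1).\tag{17}$$

If an optimal cover contains a set of cost $c>W$, step 1 records a cover of cost at most

$$c+(1-c)(1+B)\le B+1-2\ln B,$$

which meets (17). Otherwise step (a) costs at most 1 and leaves a normal instance.

With probability at least $1-1/m$, all estimates of $\Phi$ for this $\tau$ are accurate, and Guess does not fail on a set that is not compressible. Assume this.

Let $\sigma$ be the cost of the purchases in step (b), and let $X_0$ be the set they leave uncovered. By (12), $\sigma\le B/2+2$. So we may assume $X_0\ne\varnothing$. Since $\ln t\le et-2$ for $t>0$, inequality (12) shows that $r$ successful calls give

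$$\sigma+\ln|X_0|\le B-4rW.\tag{18}$$

If all calls succeed, the right side is at most $B-2\ln B$, and the greedy completion meets (17). Otherwise $X_0$ is compressible. Lemma 3(i) and (18) then give

$$\sigma+\Phi(X_0)\le\max\big(B/2,\ B+\ln(W/h)\big)+O(1).\tag{19}$$

Follow step (c) up to the first terminal set $X_1$, which exists because $\varnothing$ is terminal. Costs exceed $1/m$, so each chosen set has a true ratio within $4/m^2$ of the best. By Theorem 1, a purchase made while $\Phi\ge1+B/h^{18}$ costs at most $1+4/B$ times the decrease of $\Phi$. These decreases total at most $\Phi(X_0)=O(B)$. Every later purchase costs at most $1+4h^{18}/B$ times the decrease, and those decreases total at most $1+B/h^{18}$.

The purchases leading from $X_0$ to $X_1$ thus cost at most $\Phi(X_0)-\Phi(X_1)+O(1)$. By Lemma 3(ii), Finish$(X_1)$ adds at most $\Phi(X_1)+3$. The cover recorded at $X_1$ therefore costs at most $\sigma+\Phi(X_0)+O(1)$, and (19) gives (17).

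Finally, $\ln h=\frac1{400}\ln B+O(1)$ and $\ln\ln B=o(\ln B)$, so (17) is at most $B-1.002\ln B+O(1)$. Returning to the original units multiplies this ratio by at most $1+1/B$, which adds $O(1)$. ∎

## 5 Conclusion

Inductive merging for k-DNF can be approximated within $\ln m-1.002\ln\ln m+O(1)$, and the guarantee holds for every concept between the two that are returned. For weighted set cover in general, this shows that the second-order term of the greedy bound is not the limit of randomized polynomial time.

The result is asymptotic. The constant $C$ is large and the algorithm is much slower than the greedy learner of [2], so we claim no practical advantage. We have not optimized the number 1.002. Two questions remain: the best achievable coefficient of $\ln\ln m$, and whether a deterministic algorithm can achieve a coefficient above 1.
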